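# The Price of Real-Time Optimisation in Online Revenue Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revenue of one auction is a discontinuous function of the seller's prices, even when its expectation is concave. Real-time methods smooth each revenue function, take a step and discard it. They learn more slowly than exhaustive methods, and this loss has been conjectured to be unavoidable. We determine the loss for a seller who sets $d$ prices, faces changing bid distributions, and can evaluate each round's revenue function at $Q$ points. For every $Q\gtrsim d\log T$, the minimax regret over $T$ rounds is
$$\min\Big\{T,\ \ d^{1/4}T^{3/4},\ \ \sqrt{dT\,(1+d/\log Q)}\Big\}$$
up to logarithmic factors in $d$ and $T$. With a polynomial budget, gradient ascent on a convolution is therefore optimal up to a horizon of about $d^3$. Beyond that horizon, the unrestricted rate $\sqrt{dT}$ requires $\exp(\tilde\Omega(d))$ evaluations per round. The rates in between are attained by a new smoothing kernel built from the Dirichlet distribution.

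## Introduction

A seller in an advertising market adjusts many parameters at once, such as a reserve for each bidder or a weight for each feature. Auctions arrive too quickly to be stored and replayed, and bidders change their behaviour over time. The amount of work that the seller can spend on each auction thus constrains what she can learn.

**Rough samples, concave means.** A small rise in a reserve can cancel a sale, so the gradient of one auction's revenue is misleading. Regularity appears only in expectation. Croissant, Abeille and Calauzènes (2020) exploited this for a single reserve price. Their algorithm, Conv-OGA, convolves each revenue function with a kernel and takes one gradient step.

**Optimal vs. real-time.** Their guarantee was slower than that of exhaustive optimisation. They asked whether a real-time algorithm could close the gap, and conjectured that in general none can. The question matters most in high dimension. There, exponential weights on a net has average regret $\tilde O((d/T)^{1/2})$, but evaluates each revenue function at exponentially many points. Conv-OGA needs $d$ evaluations and has average regret $O((d/T)^{1/4})$.

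**The trade-off.** We show that this gap cannot be closed against changing bid distributions, and we determine how it shrinks as the work per round grows. Average regret $\varepsilon$ takes
$$T=\tilde\Theta\Big(\frac d{\varepsilon^2}\cdot\min\Big\{\frac1{\varepsilon^2},\ 1+\frac d{\log Q}\Big\}\Big)$$
rounds. This proves a high-dimensional, non-stationary form of the conjecture, for revenue functions accessed by evaluation. The original conjecture concerns one price and a stationary bidder, and we make no claim about that case.

**Structure of the paper.** Sec. 1 gives the model. Sec. 2 reviews earlier work and states the main theorem. Sec. 3 treats polynomial budgets with Gaussian kernels, and Sec. 4 treats larger budgets with Dirichlet kernels. Sec. 5 gives the matching lower bound. Full proofs are in the appendices.

## 1 Setting

After normalisation, the seller's parameters range over the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. We call its points *prices*. An instance is a sequence of independent random functions $p_1,\dots,p_T$, with $T\ge2$, whose laws are fixed in advance and may differ. The value $p_t(r)$ is the revenue that price $r$ would earn in round $t$. We write $\Pi_t(r)=\mathbb E\,p_t(r)$.

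**(A1)** Each $p_t$ is jointly measurable and maps $\mathbb B$ to $[0,1]$.

**(A2)** Each $\Pi_t$ is concave and $1$-Lipschitz.

We assume neither continuity nor concavity of $p_t$ itself.

**Evaluation budget.** In round $t$ the seller posts $r_t\in\mathbb B$. She then evaluates $p_t$ at up to $Q$ points, chosen adaptively, after which $p_t$ is discarded. She may randomise and may remember every value she has seen. An evaluation takes at least one unit of time, so lower bounds on $Q$ are also lower bounds on update time.

**Regret.** We compare the seller with the best fixed price:
$$R(T)=\max_{r\in\mathbb B}\ \mathbb E\sum_{t=1}^T\big(\Pi_t(r)-\Pi_t(r_t)\big).$$
Let $R^*(d,T,Q)$ be the infimum over sellers of the supremum of $R(T)$ over instances.

**Notation.** We put $\Lambda=C_0\log(2dT)$, where $C_0$ is a large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$, and never hide powers of $\log Q$.

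## 2 Related work, challenges and contributions

### 2.1 Related Work

A seller who evaluates only her posted price faces bandit convex optimisation. Flaxman et al. (2005) introduced smoothing for that problem, and Bubeck et al. (2021) adapted the kernel to the learner's current weights. Bakhtiari et al. (2026) recently obtained adversarial regret $\tilde O(d^{3/2}\sqrt T)$, which also applies in our model. Rajaraman and Han (2026) proved a lower bound of order $d^{4/3}\sqrt T$ for a fixed objective. Lower bounds of order $d^{3/2}\sqrt T$, up to logarithms, for changing objectives are due to mt0-svg and to Peng and Wu, as reported in arXiv:2612.49284. These bounds concern a learner who sees one number per round.

Several evaluations per round are known to help when each sampled function is convex and Lipschitz, since nearby values then give a gradient of low variance (Agarwal et al., 2010; Shamir, 2017). Under (A1) this fails.

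Another approach treats the empirical objective as an approximately concave function (Belloni et al., 2015; see Jin et al., 2018, for the non-concave case). Risteski and Li (2016) proved query lower bounds for that problem by concealing a narrow direction of improvement. Their perturbation is deterministic and may cancel the signal, whereas ours must have mean zero. To our knowledge, no lower bound above $\sqrt{dT}$ was known in our model for arbitrary polynomial budgets, and no upper bound showed the benefit of subexponential ones.

### 2.2 Challenges

**Variance against reach.** A wide kernel gives estimates of low variance. However, the evidence in favour of a particular price may lie in a region that the kernel almost never visits. Extra evaluations help only if they reach these regions for all prices at once.

**Irregular weights.** Exponential weights computed from rough functions need not be log-concave. The kernel must work for an arbitrary distribution of prices.

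**Noise that cannot be averaged out.** If the noise were independent across prices, polynomially many evaluations would remove it. A lower bound needs bounded noise that survives exponentially many adaptive evaluations.

### 2.3 Contributions

**Theorem 1.** *For all $d\ge1$, $T\ge2$ and $Q\ge(d+1)\log_2(2T)$,*
$$R^*(d,T,Q)=\tilde\Theta\Big(\min\Big\{T,\ d^{1/4}T^{3/4},\ \sqrt{dT\,(1+d/\log Q)}\Big\}\Big).$$

*Proof.* The lower bound is Thm. 5, since $\log(QT)\le C\Lambda\log Q$. The upper bound $T$ is trivial, and the second term follows from Thm. 2. The third follows from Thm. 4 when $\log Q\ge C_1\Lambda^2$, and from Thm. 3 otherwise. ∎

**A kernel for every budget.** The main new tool is a surrogate whose bias and variance are controlled for any distribution of prices (Prop. 3). An entropy argument bounds the number of evaluations it needs (Prop. 4).

**Optimal real-time algorithms.** For polynomial budgets, the optimal rate is attained by two algorithms whose time and memory per round are polynomial in $d$ and $\log T$. Table 1 summarises the results.

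| Method | Evaluations per round | Real-time | Regret |
|---|---|---|---|
| Conv-OGA (Thm. 2) | $d$ | yes | $O(d^{1/4}T^{3/4})$ |
| Conv-Newton (Thm. 3) | $O(d\log T)$ | yes | $\tilde O(d\sqrt T)$ |
| Dir-Hedge (Thm. 4) | $Q\in[e^{C_1\Lambda^2},e^d]$ | no | $\tilde O(d\sqrt{T/\log Q})$ |
| Exponential weights | $e^{\tilde O(d)}$ | no | $\tilde O(\sqrt{dT})$ |

*Table 1: Work per round and regret.*

## 3 Gaussian Surrogates for Real-Time Methods

### 3.1 A First Order Method

Gaussian kernels reach outside $\mathbb B$, so we first extend the revenue, as in Fokkema et al. (2024). With $\gamma=\max(1,\|x\|)$, let
$$\bar p_t(x)=\gamma\,p_t(x/\gamma)-2(\gamma-1),\qquad \bar\Pi_t=\mathbb E\,\bar p_t .$$
Given a centre $m\in\mathbb B$ and a covariance $\Sigma\succ0$, draw independent $\xi_1,\dots,\xi_d\sim\mathcal N(0,I)$ and set
$$a=\frac1d\sum_{j=1}^d\xi_j\,\bar p_t(m+\Sigma^{1/2}\xi_j),\qquad B=\frac1d\sum_{j=1}^d(I-\xi_j\xi_j^\top)\,\bar p_t(m+\Sigma^{1/2}\xi_j).\tag{1}$$
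These estimate the gradient and the negative Hessian of the smoothed revenue, in the coordinates defined by $\Sigma$.

**Proposition 1.** *The function $\bar\Pi_t$ is concave and $4$-Lipschitz on $\mathbb R^d$. If $\operatorname{tr}\Sigma\le1$, then $\mathbb E\|a\|^2\le C$ and $\mathbb E B^2\preceq CI$.*

In dimension $d$, Conv-OGA uses $m=r_t$ and $\Sigma=(dT)^{-1/2}I$, and updates $r_{t+1}=\operatorname{proj}_{\mathbb B}(r_t+a/\sqrt T)$. Its analysis is standard.

**Theorem 2.** *For $T\ge d$, Conv-OGA has regret at most $Cd^{1/4}T^{3/4}$.*

### 3.2 A Second Order Method

At long horizons the kernel should narrow in the directions where the revenue is curved. The next inequality says how much of the observed curvature can be trusted far from the centre.

**Proposition 2.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $4$-Lipschitz. For $\xi\sim\mathcal N(0,I)$, put $g=\mathbb E[\xi F(\xi)]$ and $H=\mathbb E[(\xi\xi^\top-I)F(\xi)]$. Then $H\succeq0$, and for $\|y\|\le D$ and $L\ge1$,*
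$$F(0)-F(y)\le-\langle g,y\rangle-\frac{\langle y,Hy\rangle}{LD}+2\operatorname{tr}H+16(D+\sqrt d)e^{-L^2/4}.$$

We use a Newton step of the kind studied by Lattimore and György (2023) and Fokkema et al. (2024). Several copies run on a dyadic schedule, following Hazan and Seshadhri (2009) and Daniely et al. (2015). The parameters are
$$L=\sqrt\Lambda,\qquad D=d\Lambda^{5/2},\qquad \eta=D/\sqrt{\Lambda T},\qquad \kappa=2\eta/(LD).$$

> **Algorithm 1: Conv-Newton.** In round $t$:
>
> 1. Start a copy with centre $m=0$, precision $P=d\Lambda I$ and weight $u=1$. It lives for $2^j$ rounds, where $2^j$ is the largest power of two dividing $t$.
> 2. Post the $u$-weighted average of the living centres.
> 3. Evaluate $p_t$ at these centres, and let $\hat p$ be the $u$-weighted average of the values. Multiply each living weight by $1+(p_t(m)-\hat p)/(2\sqrt T)$.
> 4. For each living copy with $\operatorname{tr}P^{-1}\le1$, compute (1) with $\Sigma=P^{-1}$ and replace $(P,m)$ by
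> $$P'=P^{1/2}(I+\kappa B+\kappa^2B^2)P^{1/2},\qquad m'=\arg\min_{x\in\mathbb B}\big\|x-m-\eta P'^{-1}P^{1/2}a\big\|_{P'}.$$

At most $\log_2(2T)$ copies are alive at once. The algorithm therefore makes at most $(d+1)\log_2(2T)$ evaluations per round and stores $O(d^2\log T)$ numbers.

**Theorem 3.** *Conv-Newton has regret at most $\Lambda^3d\sqrt T$.*

*Proof sketch.* A copy performs well while the comparator stays within distance $D$ in the copy's metric. If the comparator leaves this region, the copy has accumulated negative regret, as in Bubeck et al. (2021). That surplus pays for moving to a fresh copy. The seller need not detect the exit, since a fresh copy starts in every round. See App. B. ∎

## 4 Dirichlet Surrogates for Larger Budgets

### 4.1 A Kernel for Arbitrary Weights

Bubeck et al. (2021) assess a price $x$ by moving a random price a small step towards $x$. We use this idea with a different random price: an average of candidate prices with Dirichlet weights.

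Let $w$ be a probability vector with full support on a finite set $A\subset\mathbb B$, and let $N\ge1$. Write $\tilde x=(x,1)\in\mathbb R^{d+1}$. Take independent variables
$$\Gamma_x\sim\mathrm{Gamma}(Nw_x)\ \ (x\in A),\qquad \Gamma'\sim\mathrm{Gamma}(1),\qquad \xi\sim\mathcal N(0,I_{d+1}).$$
Put $Z=\sum_x\Gamma_x\tilde x$ and $\sigma=1/(12T\sqrt{d+1})$. For $(z,z_0)\in\mathbb R^d\times\mathbb R$, let $\operatorname{pr}(z,z_0)=\operatorname{proj}_{\mathbb B}(z/z_0)$ if $z_0>0$, and $0$ otherwise. Define
$$\nu=\text{law of }\operatorname{pr}(Z+\sigma\xi),\qquad \mu_x=\text{law of }\operatorname{pr}(Z+\Gamma'\tilde x+\sigma\xi).$$
The small Gaussian term serves only to keep entropies finite. Writing $\mu_xf=\int f\,d\mu_x$, the *Dirichlet surrogate* of $f$ is
$$Sf(x)=(N+1)\,\mu_xf-N\sum_{y\in A}w_y\,\mu_yf.\tag{2}$$

**Proposition 3.** *Let $\Pi$ be concave and $1$-Lipschitz on $\mathbb B$, and let $f:\mathbb B\to[0,1]$ be measurable. Then:*

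1. *$S\Pi(x)\ge\Pi(x)-1/T$ for every $x\in A$;*
2. *$\sum_xw_xS\Pi(x)\le\Pi(\sum_xw_xx)+1/T$;*
3. *$\sum_xw_x(Sf(x))^2\le N+1$.*

Thus regret measured with the surrogate bounds the true regret, and the cost of using it is a second moment of order $N$.

### 4.2 Estimating the Surrogate

We want to estimate every $\mu_xp_t$ from one sample drawn from $\nu$. For arbitrary $w$, some $\mu_x$ may be far from $\nu$. Splitting the prices into a few cells, each with its own kernel, resolves this. Let $n=\lceil\Lambda\rceil$.

**Proposition 4.** *Let $w$ have full support on a finite set $\mathcal X\subset\mathbb B$, and let $N_0\in[1,d]$. There is a partition of $\mathcal X$ into at most $1+\log_2(1/\min_xw_x)$ cells with the following property. Each cell $A$ has a number $N_A\in[1,2n^2N_0]$ such that the kernel built from $w(\cdot\mid A)$ and $N_A$ satisfies*
$$\mu_x(E)\le e^q\,\nu(E)+3n2^{-n},\qquad q=C\Lambda^2d/N_0,$$
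*for all $x\in A$ and all Borel sets $E$.*

*Proof sketch.* The noisy sum $Z+\sigma\xi$ carries $\tilde O(d)$ nats in total. We choose a cell that maximises its weight minus a multiple of its entropy. This cell holds at least half of the weight, and none of its prices contributes much entropy per unit of weight. A Poisson representation turns this into a bound on Kullback–Leibler divergence. Finally, a sum of independent copies conceals a shift whenever one of its terms does, which makes the exceptional probability exponentially small. See App. C. ∎

Let $\mathcal X$ be a $(1/T)$-net of $\mathbb B$ with at most $(3T)^d$ points, and let $w_1$ be uniform on it.

> **Algorithm 2: Dir-Hedge.** In round $t$:
>
> 1. Post $r_t=\sum_xw_t(x)\,x$.
> 2. Partition $\mathcal X$ by applying Prop. 4 to $w_t$.
> 3. In each cell, evaluate $p_t$ on a sample from $\nu$ and estimate every $\mu_xp_t$ by truncated importance weighting. Substitute the estimates in (2) to obtain $\hat S_t(x)$.
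> 4. Set $w_{t+1}(x)\propto w_t(x)\exp(\eta\hat S_t(x))$.

**Theorem 4.** *There is an absolute constant $C_1$ such that the following holds whenever $\log Q\ge C_1\Lambda^2$. Dir-Hedge, tuned as in App. C.3, makes at most $Q$ evaluations per round and has*
$$R(T)\le C\Lambda^{5/2}\sqrt{dT\,(1+d/\log Q)}.$$

## 5 Lower Bound with a Non-stationary Bidder

The lower bound also covers a stronger seller. She may keep up to $M$ past revenue functions between rounds and spend some of her evaluations on them.

**Theorem 5.** *Let $d,Q\ge1$, $T\ge2$ and $0\le M\le\sqrt T/d^{5/2}$. For every such seller there is an instance, with fewer than $d$ changes of distribution, on which*
$$R(T)\ge c\,\min\Big\{T,\ d^{1/4}T^{3/4},\ \sqrt{dT\,\big(1+d/\log(QT)\big)}\Big\}.$$

*Proof sketch.* Time is split into $k$ phases. In each phase the region of good prices takes a short step in a new random direction. Each round carries one weakly biased bit about this direction, however many evaluations are made. We then raise the expected revenue of every phase along a thin ridge that leads to the endpoint of the walk. The endpoint becomes a good price in all phases. The ridge points along future steps, so finding it takes $e^{\Omega(d/k)}$ evaluations. The seller therefore has regret of order $\sqrt{dkT}$ against one fixed price, as if she had to start again in each phase. See App. D. ∎

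Concealed directions of this kind appear in Risteski and Li (2016), Bakhtiari et al. (2025), and the bandit lower bounds that followed. The additional ingredient here is noise that limits the information in a whole round of evaluations.

In particular, Conv-OGA is optimal *up to a constant factor* whenever $T\ge d$ and $\log(QT)\le d^{3/2}/\sqrt T$, for any budget $Q\geq d$. At $T=d^2$, for example, $e^{\sqrt d}/d^2$ evaluations per round give no better rate than $d$ evaluations.

## 6 Discussion

We have determined the regret at every evaluation budget above $d\log T$. At long horizons, a polynomial budget costs a factor $\tilde\Theta(\sqrt d)$ in regret. Reducing this factor to $\sqrt k$ takes $\exp(\tilde\Theta(d/k))$ evaluations per round.

**Stationary bidders.** Averaging the posted prices turns each upper bound into a guarantee for i.i.d. data. The lower bound needs the distribution to change. We leave open whether a real-time seller can reach expected error $\tilde O(\sqrt{d/T})$ against a stationary bidder.

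**Structured auctions.** The hard instances satisfy (A1) and (A2), but they are not revenue functions of second-price auctions. Any method that beats Thm. 5 for a given format must use more than boundedness and concavity in expectation.

**Time and storage.** Dir-Hedge economises on evaluations only, and its other computations are at least exponential in $d$. We do not know whether total time $\mathrm{poly}(Q)$ suffices for the same regret. We also do not know whether Thm. 5 holds for a seller who stores the entire history.

## A General Reminders

We use the following standard facts. All Gamma variables have scale one.

**(F1) Gamma variables** (see Ferguson, 1973). Shapes add under independent sums. A vector of independent Gamma variables, divided by its total, is independent of that total. Its mean is proportional to the vector of shapes. The law $\mathrm{Gamma}(\alpha+1)$ has density $s\mapsto s/\alpha$ with respect to $\mathrm{Gamma}(\alpha)$.

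**(F2) Poisson processes** (see Last and Penrose, 2017). A $\mathrm{Gamma}(\alpha)$ variable is the sum of the points of a Poisson process $\mathcal P$ on $(0,\infty)$ with intensity $\ell(ds)=\alpha e^{-s}ds/s$. For integrable $\phi$, Mecke's formula states that
$$\mathbb E\sum_{s\in\mathcal P}\phi(s,\mathcal P)=\int\mathbb E\,\phi(s,\mathcal P\cup\{s\})\,\ell(ds).$$
If $\phi(s)$ is bounded and supported on a set of finite intensity, then $\log\mathbb E\exp\sum_{s\in\mathcal P}\phi(s)=\int(e^\phi-1)\,d\ell$.

**(F3) Donsker–Varadhan inequality.** $\mathbb E_P\phi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\phi$.

**(F4) Exponential weights.** Suppose that $w_1$ is uniform on $\mathcal X$, $w_{t+1}\propto w_te^{\eta g_t}$ and $|\eta g_t|\le1$. Then, for every $x$,
$$\sum_t\big(g_t(x)-\langle w_t,g_t\rangle\big)\le\frac{\log|\mathcal X|}\eta+\eta\sum_t\langle w_t,g_t^2\rangle .$$

## B Proofs of Sec. 3

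### B.1 Proof of Prop. 1 and Thm. 2

On the convex set $\{\gamma\ge\max(1,\|x\|)\}$, the function $(x,\gamma)\mapsto\gamma\Pi_t(x/\gamma)-2(\gamma-1)$ is jointly concave. It is $1$-Lipschitz in $x$, and its slopes in $\gamma$ lie in $[-3,0]$. Hence $\bar\Pi_t$ is its maximum over $\gamma$, and is concave and $4$-Lipschitz.

Condition on $p_t$ and put $f(\xi)=\bar p_t(m+\Sigma^{1/2}\xi)$. Since $|f|\le1+2\|\Sigma^{1/2}\xi\|$, we have $\mathbb Ef^4\le C$. Bessel's inequality bounds the conditional means:
$$\|\mathbb E[\xi f]\|^2\le\mathbb Ef^2,\qquad\|\mathbb E[(I-\xi\xi^\top)f]\|_F^2\le2\,\mathbb Ef^2 .$$
For a unit vector $v$, the conditional variances of $a$ and $Bv$ are at most $\mathbb E[\|\xi\|^2f^2]/d$ and $\mathbb E[\|(I-\xi\xi^\top)v\|^2f^2]/d$. Both are at most $C$ by Cauchy–Schwarz. This proves Prop. 1.

For Thm. 2, put $s=(dT)^{-1/4}$, so that $\operatorname{tr}\Sigma=s^2d\le1$. The function $r\mapsto\mathbb E\,\bar\Pi_t(r+s\xi)$ is concave and lies within $4s\sqrt d$ of $\Pi_t$ on $\mathbb B$. Its gradient at $r_t$ is the conditional mean of $a/s$. Projected gradient ascent with step $s/\sqrt T$ (Zinkevich, 2003) therefore gives
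$$R(T)\le C\sqrt T/s+8s\sqrt d\,T\le Cd^{1/4}T^{3/4}.\qquad∎$$

### B.2 Proof of Prop. 2

By convolving $F$ with a vanishing Gaussian, we may assume that it is smooth with bounded derivatives. Gaussian integration by parts gives $g=\mathbb E\nabla F(\xi)$ and $H=\mathbb E\nabla^2F(\xi)\succeq0$. The claim is trivial for $y=0$, so let $v=y/\|y\|$. Define
$$G(z)=F(y)-F(z)-\langle\nabla F(z),y-z\rangle\in[0,\,8\|y-z\|].$$
Since $\mathbb EF(\xi)\ge F(0)$ and $\mathbb E\langle\nabla F(\xi),\xi\rangle=\operatorname{tr}H$,
$$\mathbb EG(\xi)\le F(y)-F(0)-\langle g,y\rangle+\operatorname{tr}H.\tag{3}$$
We have $\nabla G(z)=-\nabla^2F(z)(y-z)$. Integrating by parts,
$$\mathbb E[\langle v,\xi\rangle G]=-\langle v,Hy\rangle+\mathbb E\,\partial_v\Delta F=-\langle v,Hy\rangle+\mathbb E[\langle v,\xi\rangle\Delta F].$$
Both $G$ and $\Delta F$ are non-negative. With $\chi=(|\langle v,\xi\rangle|-L)_+$, it follows that
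$$\frac{\langle y,Hy\rangle}D\le\langle v,Hy\rangle\le L(\mathbb EG+\operatorname{tr}H)+\mathbb E[\chi G]+\mathbb E[\chi\Delta F].$$
Both $\mathbb E\chi^2$ and $\mathbb P(\chi>0)$ are at most $e^{-L^2/2}$. Hence
$$\mathbb E[\chi G]\le8(D+\sqrt d)e^{-L^2/4},\qquad\mathbb E[\chi\Delta F]=\mathbb E\langle\nabla F,\xi\chi-\nabla\chi\rangle\le8\sqrt d\,e^{-L^2/4}.$$
Divide by $L$ and apply (3). ∎

### B.3 Proof of Thm. 3

Fix a comparator $r\in\mathbb B$. For a copy with state $(m,P)$ and $\Sigma=P^{-1}$, define
$$\Psi=\|r-m\|_P^2+D^2\operatorname{tr}\Sigma .$$
At birth, $\Psi\le d\Lambda+D^2/\Lambda\le2D^2/\Lambda\le D^2$.

**One round.** Suppose that $\Psi\le D^2$, and take expectations given the past. Then $\operatorname{tr}\Sigma\le1$, and $y=P^{1/2}(r-m)$ has norm at most $D$. Let $H=\mathbb EB$. Prop. 2, applied to $F(z)=-\bar\Pi_t(m+\Sigma^{1/2}z)$, gives
$$\Pi_t(r)-\Pi_t(m)\le\langle\mathbb Ea,y\rangle-\frac{\langle y,Hy\rangle}{LD}+2\operatorname{tr}H+\frac CT.\tag{4}$$
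Let $W=I+\kappa B+\kappa^2B^2$. For every real $x$,
$$1+x+x^2\ge\tfrac34,\qquad(1+x+x^2)^{-1}\le1-x+x^2,\qquad\log(1+x+x^2)\ge x-x^2 .$$
The projection is non-expansive in the norm of $P'$, so
$$\Psi'\le\langle y,Wy\rangle-2\eta\langle a,y\rangle+\eta^2\langle a,W^{-1}a\rangle+D^2\operatorname{tr}(\Sigma W^{-1}).$$
Using Prop. 1, $H\succeq0$ and $\kappa D\le2\eta$, we obtain
$$\mathbb E\Psi'-\Psi\le-2\eta\langle\mathbb Ea,y\rangle+\kappa\langle y,Hy\rangle+C\eta^2,\qquad \mathbb E\log\frac{\det P'}{\det P}\ge\kappa\operatorname{tr}H-C\kappa^2d .$$
Combining these with (4), and using $D\ge d$,
$$2\eta\big(\Pi_t(r)-\Pi_t(m)\big)\le\Psi-\mathbb E\Psi'+2LD\,\mathbb E\log\frac{\det P'}{\det P}+C\eta^2+\frac{C\eta}T.\tag{5}$$
Also $\operatorname{tr}(PH)=\mathbb E\langle\nabla F(\xi),P\xi\rangle\le4\sqrt{\operatorname{tr}P}$, which gives
$$\mathbb E\operatorname{tr}P'\le(1+C\kappa^2)\operatorname{tr}P+4.\tag{6}$$

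**One segment.** Follow a copy from birth until it dies, the game ends, or an update makes $\Psi>D^2$. Call these rounds a *segment*, and call the last event an *exit*. Condition on the history before the birth.

Since $\kappa^2T\le4$, (6) bounds the expected final trace of $P$ by $C(d^2\Lambda+T)$. Now use $\log\det P\le d\log(\operatorname{tr}P/d)$ and Jensen's inequality. The expected increase of $\log\det P$ over the segment is at most $Cd\Lambda$.

Step 3 of the algorithm preserves the total weight of the living copies, so no weight ever exceeds $T$. Taking logarithms, $\sum(p_t(m)-\hat p)\le C\sqrt T\log T$ over the segment. By concavity, the conditional mean of $\hat p$ is at most $\Pi_t(r_t)$.

Sum (5) over the segment by optional stopping. Since $LDd\Lambda=\eta^2T=D^2/\Lambda$ and $\eta\sqrt T\log T\le D^2/\Lambda$,
$$2\eta\,\mathbb E\sum_{t\in\text{segment}}\big(\Pi_t(r)-\Pi_t(r_t)\big)\le\frac{CD^2}\Lambda-D^2\,\mathbb P(\text{exit}).\tag{7}$$

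**All segments.** Start with the copy born in round $1$. After each segment, continue with the copy born in the next round. When a copy dies, its successor has at least twice its lifetime. If $X$ is the number of exits, there are therefore at most $(1+X)\log_2(2T)$ segments. Choose $C_0$ so that $C\log_2(2T)\le\Lambda$ for the constant in (7). Summing (7),
$$2\eta R(T)\le D^2(1+\mathbb EX)-D^2\,\mathbb EX=D^2 .$$
Finally, $D^2/\eta=\Lambda^3d\sqrt T$. ∎

## C Proofs of Sec. 4

### C.1 Proof of Prop. 3

First take $\sigma=0$, and let $X=\operatorname{pr}(Z)$. By (F1), $\mathbb EX=\sum_xw_xx$ and
$$\operatorname{pr}(Z+\Gamma'\tilde x)=(1-V)X+Vx,$$
where $V$ is independent of $X$ and has mean $1/(N+1)$. Concavity gives
$$(N+1)\,\mu_x\Pi\ge N\,\mathbb E\Pi(X)+\Pi(x).$$
Again by (F1), $\mu_x\Pi=\mathbb E[\Pi(X)\Gamma_x]/(Nw_x)$. Since $X$ is independent of $\sum_x\Gamma_x$, this implies $\sum_xw_x\mu_x\Pi=\mathbb E\Pi(X)$. Hence $S\Pi(x)\ge\Pi(x)$ and $\sum_xw_xS\Pi(x)=\mathbb E\Pi(X)\le\Pi(\mathbb EX)$.

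Now restore $\sigma$. If $\|z\|\le z_0$, adding a vector $e$ to $(z,z_0)$ moves $\operatorname{pr}(z,z_0)$ by at most $4\|e\|/z_0$. This is trivial when $\|e\|>z_0/2$, and follows by direct subtraction otherwise. Here $z_0\sim\mathrm{Gamma}(N+1)$, so $\mathbb E[1/z_0]=1/N$. Each $\mu_x\Pi$ therefore changes by at most $1/(3NT)$, and $S\Pi$ by at most $1/T$. This proves claims 1 and 2.

For claim 3, let $g(Z)=\mathbb E[f(\operatorname{pr}(Z+\sigma\xi))\mid Z]\in[0,1]$, so that $\mu_xf=\mathbb E[g(Z)\Gamma_x]/(Nw_x)$. Put $h_x=\mu_xf-\sum_yw_y\mu_yf$ and $v=\sum_xw_xh_x^2$. The variable $\sum_xh_x\Gamma_x$ has mean $0$ and variance $Nv$. Thus
$$v=\sum_xw_xh_x\,\mu_xf=\frac1N\operatorname{Cov}\Big(g(Z),\sum_xh_x\Gamma_x\Big)\le\frac{\sqrt{Nv}}{2N},$$
which gives $v\le1/(4N)$. Therefore $\sum_xw_x(Sf(x))^2\le1+(N+1)^2v\le N+1$. ∎

### C.2 Proof of Prop. 4

We first show that summing independent copies turns a divergence bound into a domination bound.

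**Lemma 1.** *Let $Y_1,\dots,Y_n$ be i.i.d. with a positive density $\rho$, and suppose that $\mathbb E\log\frac{\rho(Y_1)}{\rho(Y_1+z)}\le K$. Then the law of $z+\sum_iY_i$ is the sum of two measures. One is at most $ne^{2K+2}$ times the law of $\sum_iY_i$, and the other has mass at most $2^{-n}$.*

*Proof.* Let $l(y)=\log\frac{\rho(y)}{\rho(y+z)}$. Since $\mathbb Ee^{-l(Y_1)}=1$, the negative part of $l(Y_1)$ has mean at most $1$. Its positive part thus has mean at most $K+1$. Call $y$ *good* if $l(y)\le2K+2$. By Markov's inequality, the probability that no $Y_i$ is good is at most $2^{-n}$.

For every Borel set $E$,
$$\mathbb P(Y_i\text{ good},\ Y_i+z\in E)\le e^{2K+2}\int\mathbf 1_E(y+z)\rho(y+z)\,dy=e^{2K+2}\,\mathbb P(Y_i\in E).$$
Apply this conditionally on the other summands, and sum over $i$. ∎

**Choosing a cell.** The argument is an entropic analogue of outlier removal (Dunagan and Vempala, 2004). Let $U$ be the set of prices not yet assigned to a cell. For $x\in U$ put $\alpha_x=N_0w(x\mid U)$, and take independent $\Gamma_x\sim\mathrm{Gamma}(\alpha_x)$. For $A\subseteq U$ define
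$$Y_A=\sum_{x\in A}\Gamma_x\tilde x+\frac\sigma{\sqrt2\,n}\,\xi,$$
and let $h(A)$ be its differential entropy. Adding an independent variable does not decrease entropy, and Gaussians maximise entropy for a given covariance. Hence
$$0\le h(A)-h(\emptyset)\le\bar h:=\frac{d+1}2\log\Big(1+\frac{4n^2N_0}{\sigma^2}\Big)\le Cd\Lambda .$$
Set $\theta=2\bar h/N_0$, and let $A$ maximise $\theta\sum_{x\in A}\alpha_x-h(A)$ over subsets of $U$.

Comparing $A$ with $U$ gives $\theta N_0(1-w(A\mid U))\le\bar h$, so $w(A\mid U)\ge1/2$. We make $A$ a cell and repeat with $U\setminus A$. The unassigned weight at least halves each time, which gives the bound on the number of cells.

Comparing $A$ with $A\setminus\{x\}$ gives
$$h(A)-h(A\setminus\{x\})\le\theta\alpha_x\qquad\text{for every }x\in A.\tag{8}$$

**From entropy to divergence.** Fix $x\in A$. Write $Y=Y_A$, let $\rho$ be its density, and put
$$K(s)=\mathbb E\log\frac{\rho(Y)}{\rho(Y+s\tilde x)}\ge0 .$$
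Since $\rho$ is a Gaussian convolution, $|\log\rho|$ grows at most quadratically. The expectations below are therefore finite.

Represent $\Gamma_x$ by a Poisson process $\mathcal P$ with intensity $\ell$, as in (F2). The left side of (8) is the mutual information $I(\mathcal P;Y)$. For $s_0\in(0,1)$, let
$$\phi(s,y)=\mathbf 1_{[s_0,1]}(s)\log\frac{\rho(y-s\tilde x)}{\rho(y)} .$$
Apply (F3) conditionally on $Y$, with the unconditional law of $\mathcal P$ as the reference. By (F2),
$$I(\mathcal P;Y)\ge\mathbb E\sum_{s\in\mathcal P}\phi(s,Y)-\int\mathbb E\big[e^{\phi(s,Y)}-1\big]\,\ell(ds)=\int_{s_0}^1K(s)\,\ell(ds).$$
The equality uses Mecke's formula and $\mathbb Ee^{\phi(s,Y)}=1$. Letting $s_0\to0$ and using (8), we get $\int_0^1K(u)\,du/u\le e\theta$.

For any $s\in(0,1]$, the average of $K(u)+K(s-u)$ over $u\in(0,s)$ is consequently at most $2e\theta<6\theta$. So $s$ is a sum of two numbers at which $K\le6\theta$. It follows that every $s\in(0,n]$ can be written as $s_1+\dots+s_{2n}$ with all $K(s_j)\le6\theta$.

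**From divergence to domination.** Set $N_A=2n^2N_0w(A\mid U)\in[1,2n^2N_0]$. For this cell's kernel, $Z+\sigma\xi$ has the law of a sum of $2n^2$ independent copies of $Y$. Arrange the copies in $2n$ groups of size $n$. Apply Lemma 1 to group $j$ with the shift $s_j\tilde x$, and convolve the results. For all $s\in(0,n]$ and all Borel sets $E$,
$$\mathbb P(Z+s\tilde x+\sigma\xi\in E)\le\big(ne^{12\theta+2}\big)^{2n}\,\mathbb P(Z+\sigma\xi\in E)+2n2^{-n}.$$
Integrate over $s=\Gamma'$, using $\mathbb P(\Gamma'>n)=e^{-n}$, and take images under $\operatorname{pr}$. Since $N_0\le d$, we have $2n(\log n+12\theta+2)\le C\Lambda^2d/N_0$. ∎

### C.3 Proof of Thm. 4

Set
$$N_0=\max\{1,\ C_1\Lambda^2d/\log Q\}\in[1,d],\qquad N=2n^2N_0,\qquad\eta=\sqrt{d\Lambda/(NT)} .$$
It suffices to prove $R(T)\le C\sqrt{Nd\Lambda T}$. If $\eta(N+1)>1$, this follows from $R(T)\le T$, and no evaluations are needed. Assume therefore that $\eta(N+1)\le1$.

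**Estimation.** In a given cell, let $\omega_x$ be the density of the absolutely continuous part of $\mu_x$ with respect to $\nu$, truncated at $e^q$. By Prop. 4, $\mu_x-\omega_x\nu$ is a non-negative measure of mass at most $3n2^{-n}$. For $C_0$ large, this mass is at most $1/(10NT)$.

Draw $\lceil(10NTe^q)^2\rceil$ independent points from $\nu$. Estimate $\mu_xp_t$ by the sample mean of $\omega_xp_t$, clipped to $[0,1]$. Given $p_t$ and the past, the root mean square error is at most $1/(5NT)$.

Let $S_t$ denote the surrogate (2), formed cell by cell. Then $|\hat S_t|\le N+1$, and for every $x$ the root mean square of $\hat S_t(x)-S_tp_t(x)$ is at most $1/T$.

**Budget.** Since $|\eta\hat S_t|\le1$, every weight is at least $e^{-2T}/|\mathcal X|$. There are thus at most $C(T+d\Lambda)$ cells. The logarithm of the number of evaluations is at most $2q+C\Lambda$. For a suitable $C_1$, this is at most $C_1\Lambda^2d/N_0\le\log Q$.

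**Regret.** The operator $S_t$ is linear and is determined by the past. Apply Prop. 3 in each cell, and use concavity to combine the cell means into $r_t$. Given the past,
$$\mathbb E\hat S_t(x)\ge\Pi_t(x)-\frac2T,\qquad\mathbb E\langle w_t,\hat S_t\rangle\le\Pi_t(r_t)+\frac2T,\qquad\mathbb E\langle w_t,\hat S_t^2\rangle\le6N .$$
Rounding the comparator to $\mathcal X$ costs at most $1$ in total. By (F4),
$$R(T)\le d\Lambda/\eta+6\eta NT+5\le C\sqrt{Nd\Lambda T}.\qquad∎$$

## D Proof of Sec. 5

### D.1 The function used in one phase

Fix an absolute constant $\beta\in(0,1/2]$ such that
$$\beta u^2e^{-u^2/2}\big(1+(1+u)^2\big)^{3/2}\le1\qquad\text{for all }u\ge0 .$$
For a unit vector $v$, define
$$\Phi_v(y)=\sqrt{1+\|y\|^2}-\beta e^{-\|y-v\|^2/2},\qquad\phi_0=\Phi_v(0)=1-\beta e^{-1/2}.$$

**Lemma 2.** *The function $\Phi_v$ is positive, convex and $2$-Lipschitz. With the convention $0/\|0\|=0$,*
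$$\Phi_v(\beta v/2)\le\phi_0-\frac{\beta^2}8,\qquad\Phi_v(y)\ge\phi_0-\frac\beta2\Big\langle\frac y{\|y\|},v\Big\rangle^2 .$$

*Proof.* Positivity and the Lipschitz bound are immediate. With $u=\|y-v\|$, the Hessian is at least
$$\big((1+\|y\|^2)^{-3/2}-\beta u^2e^{-u^2/2}\big)I\succeq0 .$$
Next,
$$\Phi_v(y)-\phi_0=\sqrt{1+\|y\|^2}-1-\beta e^{-1/2}\big(e^{\langle y,v\rangle-\|y\|^2/2}-1\big).$$
At $y=\beta v/2$, this is at most $\frac{\beta^2}8-\frac{\beta^2}2e^{-1/2}(1-\frac\beta4)\le-\frac{\beta^2}8$. For general $y$, put $\alpha=\langle y/\|y\|,v\rangle$. The exponent is at most $\alpha^2/2$, and $e^{\alpha^2/2}-1\le e^{1/2}\alpha^2/2$. ∎

### D.2 The instance

If $d<64/\beta$, Thm. 5 reduces to the usual $c\sqrt T$ bound. That bound holds even with full information: take $p_t(r)=(1+\zeta_t\langle e_1,r\rangle)/2$, with i.i.d. signs $\zeta_t$ of mean $\pm1/(4\sqrt T)$. Assume from now on that $d\ge64/\beta$.

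For small absolute constants $c_1,c_2$, set
$$k=\max\Big\{1,\Big\lfloor\min\Big(\sqrt{T/d},\ \frac{c_2d}{\log(QT)}\Big)\Big\rfloor\Big\},\qquad\varepsilon=c_1\min\{1,\sqrt{dk/T}\},$$
$$\lambda=4\sqrt k,\qquad\delta=12\varepsilon\lambda,\qquad b=\beta^2/32 .$$
Then $k\le d$ and $\delta\le48c_1\le1$. Split time into $k$ phases, each of length at most $2T/k$.

Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put
$$z_i=\frac\beta2(v_1+\dots+v_i),\qquad s_i=z_k-z_i,\qquad\Phi_i(x)=\Phi_{v_i}(x-z_{i-1}),$$
with $z_0=0$. The ridge is introduced by
$$H_i(x)=\min_{0\le u\le1}\big\{\Phi_i(x-us_i)+ub\big\}.$$
This function is convex and $2$-Lipschitz, and $0\le H_i\le\Phi_i$. By Lemma 2,
$$H_i\ge\phi_0-\beta/2,\qquad H_i(z_k)\le\Phi_i(z_i)+b\le\phi_0-3b.\tag{9}$$
By convexity of $\Phi_i$,
$$\langle\nabla\Phi_i(x),s_i\rangle\le b\quad\Longrightarrow\quad H_i(x)=\Phi_i(x).\tag{10}$$

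In each round $t$ of phase $i$, draw the following afresh:

- independent variables $g_t\sim\mathcal N(0,I_d)$ and $\varphi_t$ uniform on $[0,2\pi]$;
- a sign $\zeta_t$ with conditional mean $8\varepsilon\beta\cos(\langle g_t,v_i\rangle+\varphi_t)$;
- an independent *mark* $\chi_t\sim\mathrm{Bernoulli}(\delta)$.

With $y=\lambda r-z_{i-1}$, define
$$p_t^\circ(r)=\frac12-\varepsilon\sqrt{1+\|y\|^2}+\frac{\zeta_t}4\cos(\langle g_t,y\rangle+\varphi_t),$$
$$p_t(r)=p_t^\circ(r)+\frac{\varepsilon\chi_t}\delta\,(\Phi_i-H_i)(\lambda r).$$
The random feature identity of Rahimi and Recht (2007) states that
$$\mathbb E\big[2\cos(\langle g,v\rangle+\varphi)\cos(\langle g,y\rangle+\varphi)\big]=e^{-\|y-v\|^2/2}.$$
Given $v_1,\dots,v_k$, we therefore have $\Pi_t(r)=\frac12-\varepsilon H_i(\lambda r)$. This satisfies (A2), because $2\varepsilon\lambda\le1$.

Let $E_1$ be the event $\max_i\|z_i\|\le\lambda$. On $E_1$ we have $\Phi_i(\lambda r)\le\sqrt{1+\|y\|^2}\le3\lambda$ for all $r\in\mathbb B$. Hence $p_t^\circ\in[0,3/4]$ and $p_t-p_t^\circ\in[0,1/4]$, so (A1) holds. The seller's response to values outside $[0,1]$ may be defined arbitrarily.

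### D.3 The ridge is not found

Run the seller on $(p_t)$ and on $(p_t^\circ)$ with the same internal randomness. Call the second run the *reference run*. Define two events in terms of that run:

- $E_2$: for each $i$, every point $r$ posted or evaluated during phase $i$ satisfies $\langle\nabla\Phi_i(\lambda r),s_i\rangle\le b$.
- $E_3$: no function kept beyond the end of its own phase has mark $1$.

On $E_2\cap E_3$ the two runs coincide, by induction over the evaluations. Functions from the current phase return equal values by (10). Older functions are unmarked, so they are identical in the two runs. It remains to bound the failure probabilities.

Doob's inequality gives $\mathbb P(E_1^c)\le\beta^2k/(4\lambda^2)\le\beta/96$.

The reference run up to the end of phase $i$, together with $\Phi_i$, is independent of $s_i$. Conditionally on them, $\langle\nabla\Phi_i(\lambda r),s_i\rangle$ is a Rademacher sum with variance at most $\beta^2k/d$. If $k\ge2$ and $c_2$ is small, Hoeffding's inequality gives
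$$\mathbb P(E_2^c)\le T(Q+1)\exp\Big(-\frac{b^2d}{2\beta^2k}\Big)\le\frac\beta{96}.$$
If $k=1$, then $s_1=0$ and $E_2$ always holds.

The reference run is independent of the marks, and at most $kM$ functions cross a phase boundary. For small $c_1$,
$$\mathbb P(E_3^c)\le kM\delta\le48c_1Mk^2\sqrt{d/T}\le48c_1\le\frac\beta{96}.$$
Thus $E=E_1\cap E_2\cap E_3$ satisfies $\mathbb P(E^c)\le\beta/32$.

### D.4 The current direction is not learned

Fix a round $t$ in phase $i$, and let $r_t^\circ$ be the price posted in the reference run. Put $y_t=\lambda r_t^\circ-z_{i-1}$ and $\alpha_t=\langle y_t/\|y_t\|,v_i\rangle$.

The vector $y_t$ is a function of data independent of $v_i$ and of at most $2T/k$ triples $(g,\varphi,\zeta)$ from phase $i$. Let $P_0$ be the joint law of these variables and $v_i$ when the signs in those triples are replaced by fair signs. The true law has divergence from $P_0$ at most
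$$(2T/k)(8\varepsilon\beta)^2\le32c_1^2d .$$
Under $P_0$, the vectors $y_t$ and $v_i$ are independent. Hence $\sqrt d\,\alpha_t$ is $1$-sub-Gaussian, and $\mathbb E_{P_0}e^{d\alpha_t^2/4}\le\sqrt2$. By (F3), for small $c_1$,
$$\mathbb E\alpha_t^2\le128c_1^2+2/d\le\beta/16 .$$

Let $\Delta_t=H_i(\lambda r_t)-H_i(z_k)$, where $r_t$ is the price posted in the actual run. By (9), $\Delta_t\ge-\beta/2$ always. On $E$, Lemma 2 together with (9) and (10) gives $\Delta_t\ge3b-\beta\alpha_t^2/2$. Since $3b\le\beta/2$,
$$\mathbb E[\mathbf 1_{E_1}\Delta_t]\ge3b-\frac\beta2\,\mathbb E\alpha_t^2-\beta\,\mathbb P(E^c)\ge b .$$

Sum over $t$. Some fixed choice of $v_1,\dots,v_k$ in $E_1$ then satisfies $\mathbb E[\sum_t\Delta_t\mid v_1,\dots,v_k]\ge bT$. This choice defines a valid instance, and $z_k/\lambda\in\mathbb B$. The regret against that price is at least
$$b\,\varepsilon T=b\,c_1\min\{T,\sqrt{dkT}\}.$$
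Substituting the value of $k$ proves Thm. 5. ∎
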